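# On the harmonic decay of the predictive potential of kernel principal components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leading kernel principal components tend to predict a response better than later ones, although they are computed without it. We determine the size of this advantage for infinite-dimensional kernels, assuming neither symmetry in the feature space nor smoothness of the regression function. The location, orientation and log-scale of the predictor are drawn from uniform priors that become diffuse. The regression function is either square integrable up to a constant or a stationary random field. The mean variance explained by a feature is then proportional to its logarithmic energy, which we call its predictive potential.

Our main theorem covers a class of radial kernels that contains the Gaussian, Laplace, Matérn and rational quadratic kernels, with a data-adaptive bandwidth. Suppose the predictor has a bounded density on a bounded subset of $\mathbb R^d$, or on a compact nonsingular algebraic variety of dimension $d$. Then the first $k$ components have total potential $(\log k)/d+O(1)$, which is optimal among equivariant features up to the additive constant. If the density is also bounded below, the $j$th component has potential of order $1/j$. This holds for every $j$ on a variety, and outside an arbitrarily small proportion of ranks on a box or smooth domain. The rate is the same for all these kernels, however fast their eigenvalues decay. An exact ordering of the components can fail for each of them, but holds for the logarithmic kernel under a moment condition.

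**MSC 2020 subject classifications:** Primary 62H25; secondary 62G08, 47B34.

**Keywords and phrases:** Dimension Reduction, Kernel Principal Components, Logarithmic Energy, Nonparametric Regression, Similarity Group.

## 1. Introduction

Kernel principal component analysis (KPCA; Schölkopf, Smola and Müller, 1998) ranks nonlinear functions of a predictor $X$ using only the distribution of $X$. A response $Y$ is then often regressed on the first few of them. Even for linear components this practice has long been disputed. Cox (1968) and Jolliffe (1982) stressed that a low-ranking component may be the one that matters, while Mosteller and Tukey (1977) argued that nature is not so hostile. Cook (2007) reviews the dispute.

Artemiou and Li (2009, 2013) and Ni (2011) made the second view precise by choosing the regression problem at random, and Hall and Yang (2010) gave a minimax justification in the linear model. Jones, Artemiou and Li (2020) took up the question for kernels and for an arbitrary conditional distribution of $Y|X$. They assumed a finite-dimensional feature space and a unitarily invariant random covariance operator, with eigenvalues $\lambda_j$. The $i$th component is then more correlated with a function $g(Y)$ than the $j$th with probability

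$$(2/\pi)\,E\{\arctan[(\lambda_i/\lambda_j)^{1/2}]\}. \tag{1}$$

They asked what happens for infinite-dimensional kernels, how the choice of kernel matters, and how general the response may be. Jones and Artemiou (2021) carried the model-free statement to an infinite-dimensional setting. In this line of work the symmetry is postulated in the feature space, and the regression function is required to lie in that space. For the Gaussian kernel this forces it to be analytic.

We let nature act on the predictor itself. The distribution of $X$ has a fixed shape, and nature chooses its location, orientation and scale without regard to the relation between $X$ and $Y$. The *predictive potential* $\mathcal P(f)$ of a feature $f$ is the variance of $g(Y)$ that it explains on average, suitably normalised, as this choice becomes diffuse. Theorem 1 shows that $\mathcal P(f)$ is the same for all nonconstant regression functions that are square integrable up to a constant or are stationary random fields.

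Our main result, theorem 2, is a harmonic law for the kernel principal components $u_j$:

$$\sum_{j\le k}\mathcal P(u_j)=\frac{\log k}{d}+O(1),\qquad \frac cj\le \mathcal P(u_j)\le\frac Cj. \tag{2}$$

Here $d$ is the intrinsic dimension of the predictor. The kernel may be any radial kernel whose spectral density is positive and decreases in the sense of assumption 2. The sum and the upper bound hold for every bounded density on a bounded subset of $\mathbb R^d$ or on a compact nonsingular algebraic variety. The lower bound needs a density bounded below. It then holds for all ranks on such a variety, and for all but an arbitrarily small proportion of ranks on a box or smooth domain. At these ranks, the $i$th component outperforms every component beyond a fixed multiple of $i$, for all admissible relations at once.

Several earlier ideas are involved. The computation behind theorem 1 is the reproducing formula of Calderón (1964) and Grossmann and Morlet (1984), with the feature in the role of the wavelet. It leads to the logarithmic kernel, whose eigenvalues are known to have order $1/j$ for wide classes of measures; see Rozenblum (2022). Theorem 2 concerns the logarithmic energy of the *eigenfunctions of other kernels*, which eigenvalue asymptotics such as those of Widom (1963) do not give.

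Braun, Buhmann and Müller (2008) bound the coefficients of a response by the eigenvalues, under a smoothness condition tied to the kernel. Closer to (2), Spigler, Geiger and Wyart (2020) obtain learning rates for Gaussian random targets that do not depend on the kernel once it is smooth enough. Their theorem is for a periodic lattice, where all the kernels share the Fourier basis. No common basis is available here. We use the known connection between smooth kernels and polynomials (Barthelmé and Usevich, 2021; Altschuler and Parrilo, 2023) to show that $u_j$ oscillates at frequencies of order $j^{1/d}$.

Section 2 reconsiders the published empirical evidence, and section 3 sets up the problem. Section 4 computes the predictive potential and finds the optimal features. Section 5 proves the harmonic law, derives a counterpart of (1), and shows that the constants cannot be free of the distribution. Section 6 concludes.

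## 2. The empirical evidence revisited

Jones, Artemiou and Li (2020, Table 1) report how often one component was more correlated with the response than the next, in three databases with 140 data sets in all. Our table 1 pools their figures. The last column evaluates (1) with $\lambda_j$ replaced by $1/j$.

*Table 1: Pooled frequency with which component $i$ outperformed component $j$.*

| $(i,j)$ | Observed | Formula (1) | $(2/\pi)\arctan\sqrt{j/i}$ |
|---|---|---|---|
| (1, 2) | 0.65 | 0.94 | 0.61 |
| (2, 3) | 0.63 | 0.81 | 0.56 |
| (3, 4) | 0.59 | 0.78 | 0.55 |
| (4, 5) | 0.52 | 0.79 | 0.54 |

For independent data sets the standard error of an observed frequency is about 0.04. The tendency is visible, but it is much weaker than the eigenvalues suggest and close to what the ranks suggest. This comparison is motivation only. The figures concern adjacent low ranks and a quadratic kernel, and our theorems do not predict them.

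## 3. Technical construction

Let $Z$ and $Z'$ be independent random vectors in $\mathbb R^p$ with distribution $Q$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(Q)$, and $L_0$ for its subspace of functions with mean zero. A *feature* is a unit vector of $L_0$.

The predictor is

$$X=b+sUZ,$$

where the *placement* $\theta=(b,s,U)$ is independent of $Z$. Under the prior $\pi_T$ its three parts are independent: $b$ is uniform on the ball of radius $T$, $\log s$ is uniform on $[-T,T]$, and $U$ is a uniformly distributed orthogonal matrix. As $T\to\infty$ these priors exhaust the right Haar measure $db\,dU\,ds/s$ of the similarity group, the usual noninformative prior for location and scale.

The response takes values in any measurable space and depends on $(\theta,Z)$ only through $X$. Fix a real measurable function $g$ and put $m(x)=E[g(Y)|X=x]$.

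**Assumption 1.** *One of the following holds.*

*(i) The conditional distribution of $Y|X$ is fixed, and $m$ differs by a constant from a nonzero element $m_0$ of $L^2(\mathbb R^p)$.*

*(ii) The conditional distribution is random and independent of $(\theta,Z)$. Its regression function $m$ is a measurable, second-order stationary field with a continuous, nonconstant covariance function.*

The function $m$ may be discontinuous. Any square integrable regression function on a bounded region can be extended to satisfy (i). A nonconstant linear function on all of $\mathbb R^p$ is not covered.

We take $g(Y)$ to have finite variance given the placement and the conditional distribution. Given these, its covariance with $f(Z)$, for $f\in L_0$, is

$$c_f(\theta)=\int m(b+sUz)f(z)\,Q(dz).$$

Least squares regression on orthonormal features $f_1,\dots,f_k$ explains the variance $\sum_j c_{f_j}^2$.

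A procedure is *equivariant* if the variables it extracts from $X$ are, up to sign, $f_1(Z),f_2(Z),\dots$ for functions $f_j$ that do not depend on $\theta$. KPCA with a radial kernel is equivariant when the bandwidth scales with the data, because the kernel values then do not depend on $\theta$. The mean pairwise distance, used by Jones, Artemiou and Li (2020), is such a bandwidth. We always use a bandwidth of this kind and absorb it into the kernel $K$.

Define an operator $\Gamma$ on $L_0$ by

$$\langle f,\Gamma h\rangle=E[f(Z)h(Z')K(Z-Z')].$$

Its positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are those of the kernel covariance operator. The corresponding orthonormal eigenfunctions $u_1,u_2,\dots$ are the kernel principal components, centred and scaled to unit variance. Ties may be broken in any way that does not depend on $\theta$.

## 4. Predictive power under a general conditional distribution

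Throughout this section we assume that

$$E\log^2|Z-Z'|<\infty. \tag{3}$$

### 4.1. The predictive potential of a feature

**Definition 1.** *For $f,h\in L_0$, let*

$$\mathcal P(f,h)=-E[f(Z)h(Z')\log|Z-Z'|].$$

*The predictive potential of $f$ is $\mathcal P(f)=\mathcal P(f,f)$.*

Let $\omega$ be the area of the unit sphere in $\mathbb R^p$, with $\omega=2$ if $p=1$. For $f\in L^2(Q)$ put

$$\hat f(w)=E[f(Z)e^{\mathrm i w\cdot Z}],\qquad J_f(t)=\int_{|w|\le t}|\hat f(w)|^2\,dw,$$

$$G_s(f)=E[f(Z)f(Z')e^{-s^2|Z-Z'|^2/2}].$$

Note that $G_s(f)$ is the mean of $|\hat f(s\xi)|^2$ over a standard normal vector $\xi$.

**Lemma 1.** *For $f\in L_0$ and every $\xi\ne0$,*

$$\int_0^\infty\!\!\int|\hat f(sU^{\mathsf T}\xi)|^2\,dU\,\frac{ds}s=\mathcal P(f). \tag{4}$$

*Moreover,*

$$\mathcal P(f)=\frac1\omega\int\frac{|\hat f(w)|^2}{|w|^p}\,dw=\frac p\omega\int_0^\infty\frac{J_f(t)}{t^{p+1}}\,dt=\int_0^\infty G_s(f)\,\frac{ds}s. \tag{5}$$

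*In particular, $\mathcal P(f)>0$ unless $f=0$.*

*Proof.* By polar coordinates, the left side of (4) equals the first integral expression in (5), whatever $\xi\neq 0$ is. Tonelli's theorem gives the second expression, and averaging over a standard normal $\xi$ gives the third.

Since $f$ has mean zero, we may subtract $e^{-s^2/2}$ from the exponential in $G_s(f)$. Frullani's integral gives

$$\int_0^\infty(e^{-s^2r^2/2}-e^{-s^2/2})\,\frac{ds}s=-\log r.$$

For each $r$ the integrand has constant sign, so (3) justifies Fubini's theorem. The common value is therefore $\mathcal P(f)$. If it is zero, then $\hat f=0$ and hence $f=0$. □

The next theorem explains the name of $\mathcal P$. The expectation $E_T$ is over $\theta\sim\pi_T$ and, in case (ii), over the conditional distribution.

**Theorem 1.** *Suppose that assumption 1 and (3) hold. There are numbers $a_T>0$, not depending on $Q$, such that for all $f,h\in L_0$,*

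$$\lim_{T\to\infty}a_T\,E_T[c_fc_h]=\mathcal P(f,h).$$

*Proof.* By polarisation we may take $h=f$. In case (i), $m$ may be replaced by $m_0$. Let $\rho(d\xi)=(2\pi)^{-p}|\mathcal Fm_0(\xi)|^2d\xi$, where $\mathcal F$ is the Fourier transform. As a function of $b$, $c_f$ is the convolution of $m_0$ with a finite measure. Plancherel's theorem gives

$$\int c_f(b,s,U)^2\,db=\int|\hat f(sU^{\mathsf T}\xi)|^2\rho(d\xi). \tag{6}$$

In case (ii), let $\rho$ be the spectral measure of the covariance function. Then the mean of $c_f(b,s,U)^2$ equals the right side of (6) for every $b$.

In both cases $V=\rho(\mathbb R^p\setminus\{0\})$ is positive and finite. By (4) and $\hat f(0)=0$, the integral of the right side of (6) against $dU\,ds/s$ is $V\mathcal P(f)$. Monotone convergence proves the claim, with $a_T=2T\,\mathrm{vol}\{|b|\le T\}/V$ in case (i) and $a_T=2T/V$ in case (ii). □

The relation between $X$ and $Y$ enters only through the common factor $a_T$. All relations satisfying assumption 1 therefore rank equivariant procedures in the same way.

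### 4.2. The logarithmic kernel

By (3) and lemma 1, the form $\mathcal P$ defines a positive, injective Hilbert–Schmidt operator on $L_0$. Let $\mu_1\ge\mu_2\ge\cdots>0$ be its eigenvalues and $v_1,v_2,\dots$ its orthonormal eigenfunctions. These are the principal components for the kernel $-\log|x-x'|$. They are equivariant without any bandwidth, since rescaling adds a constant to the kernel and centring removes it.

**Corollary 1.** *Under assumption 1 and (3),*

$$\lim_{T\to\infty}\frac{E_T[c_{v_i}^2]}{E_T[c_{v_j}^2]}=\frac{\mu_i}{\mu_j}$$

*for all $i,j$. Any orthonormal features $f_1,\dots,f_k$ satisfy $\sum_{j\le k}\mathcal P(f_j)\le\sum_{j\le k}\mathcal P(v_j)$.*

*Proof.* We have $\mathcal P(v_j)=\mu_j$. Apply theorem 1 and the maximum principle of Fan (1949). □

For this kernel, the scree plot is exactly proportional to the limiting mean explained variance.

## 5. Predictive power of KPCA with Gaussian and other radial kernels

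**Assumption 2.** *The kernel is $K(z)=\int e^{\mathrm iw\cdot z}S(|w|)\,dw$, where $S$ is positive, continuous and nonincreasing on $(0,\infty)$, and $K(0)<\infty$. For some $\gamma>p$, the function $r^\gamma S(r)$ is nonincreasing for large $r$.*

This assumption is unaffected by the bandwidth. The Gaussian and rational quadratic kernels satisfy it for every $\gamma>p$. The Matérn kernel of smoothness $\nu$, which is the Laplace kernel when $\nu=1/2$, satisfies it for $p<\gamma<p+2\nu$.

Let $\Pi_n\subset L^2(Q)$ be the space of polynomials of degree less than $n$.

**Assumption 3.** *The distribution $Q$ has bounded support. For some $d\in(0,p]$ and $C_1<\infty$, every ball of radius $r$ has mass at most $C_1r^d$, and $\dim\Pi_n\le C_1n^d$ for all $n\ge1$.*

Every bounded density with bounded support in $\mathbb R^p$ satisfies this with $d=p$. So does every bounded density on a compact nonsingular real algebraic variety of dimension $d\ge1$, such as a sphere or a torus. The bound on $\dim\Pi_n$ follows there by integrating theorem 2 of Berman and Ortega-Cerdà (2018), which bounds the diagonal of the reproducing kernel of $\Pi_n$ by $Cn^d$. Assumption 3 implies (3).

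### 5.1. The frequency content of the components

In sections 5.1 and 5.2, assumptions 2 and 3 hold. The letters $c,C$ denote positive constants that depend only on $K$, $Q$ and the parameters in these assumptions, and may change from line to line. Rescaling $Z$ together with the kernel changes neither the components nor their potentials, so we assume $|Z|\le1$.

We begin with four elementary facts. First,

$$\langle f,\Gamma f\rangle=\int|\hat f(w)|^2S(|w|)\,dw,\qquad S(r')\le C(r/r')^\gamma S(r)\quad(1\le r\le r'). \tag{7}$$

Thus $\Gamma$ is compact and injective, and the $u_j$ form an orthonormal basis of $L_0$.

Second, the function

$$\alpha_s(z)=Ee^{-s^2|z-Z|^2/2}=\int_0^\infty P(|z-Z|\le y/s)\,ye^{-y^2/2}\,dy$$

is at most $Cs^{-d}$. We have $G_s(f)\le E[f(Z)^2\alpha_s(Z)]$ and $J_f(t)\le Ct^pG_t(f)$. Hence, for all $s,t>0$ and $f\in L^2(Q)$,

$$G_s(f)\le Cs^{-d}\|f\|^2,\qquad J_f(t)\le Ct^{p-d}\|f\|^2. \tag{8}$$

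Third, put $\eta=e/3<1$. Taylor's formula and $n!\ge(n/e)^n$ give

$$\Big|e^{\mathrm iw\cdot z}-\sum_{l<n}\frac{(\mathrm iw\cdot z)^l}{l!}\Big|\le\eta^n\Big(\frac{3|w|}n\Big)^n\qquad(|z|\le1). \tag{9}$$

Fourth, there is $D=D(p)\ge1$ such that every complex polynomial $q$ of degree less than $n$ satisfies

$$\sup_{|w|\le t}|q(w)|^2\le(Dt/r)^{2n}\int_{|w|\le r}|q(w)|^2\,dw\qquad(1\le r\le t). \tag{10}$$

To see this, expand $q$ in the orthonormal products of Legendre polynomials on the cube $[-r/\sqrt p,r/\sqrt p]^p$. The Legendre polynomial of degree $l$ is bounded at $x$ by $(2\max\{1,|x|\})^l$. There are at most $n^p$ products of total degree less than $n$, and on $|w|\le t$ each has square at most $p^{p/2}n^p(2\sqrt p\,t/r)^{2n}$. The Cauchy–Schwarz inequality gives (10).

For an integer $n\ge\max\{3,\gamma\}$, define

$$R=n/3,\qquad A_n=\max_{1\le r\le R}S(r)(r/R)^{2n},\qquad B_n=n^{p-d}A_n.$$

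The maximiser has order $n$ for a Matérn kernel but only order $\sqrt n$ for the Gaussian kernel. A small value of $\langle f,\Gamma f\rangle$ controls $\hat f$ directly up to the maximiser. Inequality (10) will extend this control to frequencies of order $n$, and in doing so removes the dependence on $S$.

**Lemma 2.** *There is a constant $C_0$ such that the following hold for all $n\ge\max\{3,\gamma\}$.*

*(a) If $f\perp\Pi_n$, then $\langle f,\Gamma f\rangle\le C_0B_n\|f\|^2$.*

*(b) If a feature $f$ satisfies $\langle f,\Gamma f\rangle\le C_0B_n$, then*

$$J_f(t)\le Cn^{p-d-\gamma}\,t^{\gamma}\quad(t\ge1),\qquad J_f(t)\le Cn^{p-d-\gamma}\,t^{p+2}\quad(t\le1).$$

*(c) For every integer $M\ge1$, $B_{Mn}\le CM^{-d}B_n$.*

*Proof.* (a) Let $\|f\|=1$. By (9), $|\hat f(w)|\le\eta^n(|w|/R)^n$. Since $A_n\ge S(1)R^{-2n}$,

$$\int_{|w|\le R}|\hat f|^2S\le\eta^{2n}\{K(0)R^{-2n}+CR^pA_n\}\le CA_n.$$

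By (7) and (8),

$$\int_{|w|>R}|\hat f|^2S\le\sum_{l\ge0}S(2^lR)J_f(2^{l+1}R)\le CR^{p-d}S(R).$$

Both bounds are at most $CB_n$, because $S(R)\le A_n\le B_n$.

(b) Let $r$ attain the maximum defining $A_n$. For $1\le t\le r$, monotonicity of $S$ and (7) give

$$J_f(t)\le\frac{C_0B_n}{S(t)}\le Cn^{p-d}(t/r)^\gamma(r/R)^{2n}. \tag{11}$$

As $2n\ge\gamma$ and $r\le R$, this is at most $Cn^{p-d}(t/R)^\gamma$, which is the required bound.

Let $q$ be the Taylor polynomial of $\hat f$ at zero of degree less than $n$. By (9), $|\hat f(w)-q(w)|\le(|w|/R)^n$. Together with (11) at $t=r$, this gives

$$\int_{|w|\le r}|q|^2\le Cn^p(r/R)^{2n}.$$

Apply (10) and add back the Taylor remainder. For $t\ge r$ we obtain

$$J_f(t)\le Cn^pt^p(Dt/R)^{2n}.$$

If $r\le t\le R/(2D)$, the right side is at most $Cn^{2p}2^{\gamma-2n}(Dt/R)^\gamma\le C(t/n)^\gamma$. If $t\ge R/(2D)$, then (8) gives $J_f(t)\le Ct^{p-d}\le Cn^{p-d}(t/n)^\gamma$. This proves the bound for all $t\ge1$.

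For $t\le1$, choose a Schwartz function $\psi$ whose Fourier transform equals one on the unit ball. Then $\hat f=\hat f*\psi$. For $|w|\le1$, the Cauchy–Schwarz inequality and the rapid decay of $\nabla\psi$ give

$$|\nabla\hat f(w)|^2\le C\int|\hat f(y)|^2|\nabla\psi(w-y)|\,dy\le C\sum_{l\ge1}l^{-\gamma-2}J_f(l+1)\le Cn^{p-d-\gamma}.$$

Since $\hat f(0)=0$, we get $|\hat f(w)|^2\le Cn^{p-d-\gamma}|w|^2$. Integration proves the second bound.

(c) For $1\le r\le R$,

$$S(r)\{r/(MR)\}^{2Mn}\le M^{-\gamma}S(r)(r/R)^{2n}\le M^{-\gamma}A_n.$$

For $R\le r\le MR$, (7) bounds the left side by

$$C(R/r)^\gamma S(R)\{r/(MR)\}^\gamma\le CM^{-\gamma}A_n.$$

Hence $B_{Mn}\le CM^{p-d-\gamma}B_n\le CM^{-d}B_n$. □

Let $k_n$ be the number of eigenvalues $\lambda_j$ that exceed $C_0B_n$. The ball $|w|\le t$ has volume $\omega t^p/p$. The next lemma says that the first $k_n$ components account for almost all of it when $1\ll t\ll n$.

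**Lemma 3.** *For $1\le t\le n$,*

$$\sum_{j\le k_n}J_{u_j}(t)\ge\frac{\omega t^p}p\{1-Ct^{-d}-C(t/n)^d\}. \tag{12}$$

*Moreover, $cn^d\le k_n\le C_1n^d$ for all large $n$.*

*Proof.* If $k_n>\dim\Pi_n$, some nonzero combination of $u_1,\dots,u_{k_n}$ is orthogonal to $\Pi_n$. This contradicts lemma 2(a), so $k_n\le C_1n^d$.

Let $W$ be the closed span of the $u_j$ with $j>k_n$. Lemma 2(b) applies to every unit vector of $W$. The sum of $J_f(t)$ over an orthonormal basis of $W$ does not depend on the basis. Put $l=\lceil3t\rceil$ and choose a basis that extends one of $W'=W\cap\Pi_l^\perp$.

At most $C_1l^d$ basis vectors lie outside $W'$. By lemma 2(b), they contribute at most

$$Ct^dn^{p-d-\gamma}t^\gamma=Ct^p(t/n)^{\gamma-p+d}\le Ct^p(t/n)^d.$$

For the basis vectors in $W'$, Bessel's inequality and (9), with $l$ in place of $n$, give $\sum|\hat f(w)|^2\le\eta^{2l}$ on $|w|\le t$. They contribute at most $Ct^p\eta^{6t}\le Ct^{p-d}$.

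The constant function $1$ and the $u_j$ form an orthonormal basis of $L^2(Q)$. Parseval's identity therefore gives

$$J_1(t)+\sum_{j\ge1}J_{u_j}(t)=\omega t^p/p.$$

Since $J_1(t)\le Ct^{p-d}$ by (8), inequality (12) follows.

Finally, take $t$ to be a small fixed multiple of $n$. For large $n$ the right side of (12) is at least $ct^p$. By (8) the left side is at most $Ck_nt^{p-d}$. Hence $k_n\ge cn^d$. □

Lemma 2 shows that late components contain little at low frequencies. For lower bounds we also need to know that a component does not oscillate too fast. We obtain this from polynomial approximation.

**Lemma 4.** *For every $\delta>0$ there is $C_\delta$ with the following property. For every $k\ge1$ there is an integer $N\le C_\delta k^{1/d}$ such that the orthogonal projections $q_j$ of $u_j$ onto $\Pi_N$ satisfy $\|u_j-q_j\|\le\delta$ for all $j\le k$.*

*Proof.* By lemma 3, choose $n\le Ck^{1/d}$ with $k_n\ge k$. Let $N=Mn$ and $h=u_j-q_j$, where $j\le k$. Then $h\perp\Pi_N$ and $\langle h,u_j\rangle=\|h\|^2$. By lemma 2(a),

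$$\lambda_j\|h\|^4=\lambda_j\langle h,u_j\rangle^2\le\langle h,\Gamma h\rangle\le C_0B_{Mn}\|h\|^2.$$

Since $\lambda_j>C_0B_n$, lemma 2(c) gives $\|h\|^2\le CM^{-d}$. Choose $M$ so that this is at most $\delta^2$. □

**Definition 2.** *Let $\Omega\subset\mathbb R^p$ be a compact nonsingular real algebraic variety of positive dimension, an open box, or a bounded open set with smooth boundary. We call $Q$ regular on $\Omega$ if it has a density, with respect to volume on $\Omega$, that is bounded above and bounded away from zero. In this case $d=\dim\Omega$.*

**Lemma 5.** *Let $Q$ be regular on $\Omega$. There are $\delta,c>0$ with the following property. Let $u$ be a feature, let $L\ge1$, and let $f$ be a smooth, compactly supported function on $\Omega$ with $\|u-f\|\le\delta$ and $\|\nabla f\|\le L$. Then $\mathcal P(u)\ge cL^{-d}$. On a variety, $\nabla$ is the tangential gradient.*

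*Proof.* Take $\delta\le1/2$, so that $1/2\le\|f\|\le3/2$. We have

$$G_s(f)=E[f(Z)^2\alpha_s(Z)]-\tfrac12E\big[\{f(Z)-f(Z')\}^2e^{-s^2|Z-Z'|^2/2}\big].$$

Regularity gives $\alpha_s\ge cs^{-d}$ on $\Omega$ for $s\ge1$. It also gives, for all $r>0$,

$$E\big[\{f(Z)-f(Z')\}^2\,1_{\{|Z-Z'|\le r\}}\big]\le Cr^{d+2}(\|f\|^2+\|\nabla f\|^2).$$

On an open set, this follows by integrating over $|y|\le r$ the inequality

$$\int\{f(z+y)-f(z)\}^2dz\le|y|^2\int|\nabla f(z)|^2dz.$$

On a variety, it follows for small $r$ by the same argument in finitely many charts with a partition of unity. For the remaining $r$ it is immediate.

Consequently $G_s(f)\ge cs^{-d}-CL^2s^{-d-2}$ for $s\ge1$. There are thus $c_2,C_2>0$, independent of $\delta$, such that $G_s(f)\ge c_2s^{-d}$ for $s\ge C_2L$. Since $G_s^{1/2}$ is a seminorm, (8) gives

$$G_s(u)^{1/2}\ge(c_2^{1/2}-C\delta)s^{-d/2}\qquad(s\ge C_2L).$$

Choose $\delta$ so that the bracket is positive, and use the last expression in (5). □

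### 5.2. The harmonic law

We can now prove the main result. Its constants involve neither the conditional distribution nor $g$, so theorem 1 applies it to all relations satisfying assumption 1 simultaneously.

**Theorem 2.** *Suppose that assumptions 2 and 3 hold.*

*(a) For every $j$, $\mathcal P(u_j)\le C/j$.*

*(b) For every $k$ and all orthonormal features $f_1,\dots,f_k$,*

$$\Big|\sum_{j\le k}\mathcal P(u_j)-\frac{\log k}d\Big|\le C,\qquad\sum_{j\le k}\mathcal P(f_j)\le\frac{\log k}d+C.$$

*(c) If $Q$ is regular on a compact nonsingular real algebraic variety, then $\mathcal P(u_j)\ge c/j$ for every $j$.*

*(d) If $Q$ is regular on a box or on a bounded open set with smooth boundary, then for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for every $k$,*

$$\#\{j\le k:\mathcal P(u_j)<c_\varepsilon/j\}\le\varepsilon k.$$

The proof of (c) and (d) uses two results of Berman and Ortega-Cerdà (2018). By their theorem 9, on a compact nonsingular real algebraic variety $\Omega$, every polynomial $q$ satisfies

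$$\|\nabla q\|_{L^2(\Omega)}\le C\deg(q)\,\|q\|_{L^2(\Omega)}. \tag{13}$$

For a bounded open set $\Omega\subset\mathbb R^p$, let $\kappa_N^\Omega(z)$ be the supremum of $q(z)^2$ over polynomials of degree less than $N$ with $\int_\Omega q^2\le1$. Their theorem 4, applied to a ball $B$, gives

$$\kappa_N^B(z)\le CN^p\operatorname{dist}(z,\partial B)^{-1/2}\qquad(z\in B). \tag{14}$$

*Proof of theorem 2.* In (a) and (b), finitely many indices can be absorbed in the constants.

(a) Let $n$ be the largest integer with $C_1n^d<j$. Then $j>k_n$, so lemma 2(b) applies to $u_j$. Use that lemma for $t\le n$ and (8) for $t>n$. By (5),

$$\mathcal P(u_j)\le Cn^{p-d-\gamma}\Big(1+\int_1^nt^{\gamma-p-1}dt\Big)+C\int_n^\infty t^{-d-1}dt\le Cn^{-d}\le C/j.$$

(b) Since the $f_j$ have mean zero, Bessel's inequality gives $\sum_j|\hat f_j(w)|^2\le\min\{1,|w|^2\}$. With (8), this yields

$$\sum_{j\le k}G_s(f_j)\le\min\{ps^2,\ 1,\ Cks^{-d}\}.$$

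Integrate against $ds/s$, splitting the range at $1$ and $k^{1/d}$. The result is at most $(\log k)/d+C$. This applies in particular to the $u_j$.

For the lower bound, let $n$ be the largest integer with $C_1n^d\le k$. Then $k_n\le k$, and (5) and (12) give

$$\sum_{j\le k}\mathcal P(u_j)\ge\int_1^n\{1-Ct^{-d}-C(t/n)^d\}\frac{dt}t\ge\log n-C\ge\frac{\log k}d-C.$$

(c) Take $\delta$ from lemma 5 and apply lemma 4 with $k=j$. By (13) and regularity, $\|\nabla q_j\|\le Cj^{1/d}$. Lemma 5 with $f=q_j$ gives $\mathcal P(u_j)\ge c/j$.

(d) Here $d=p$. We first show that there is an integrable function $H$ on $\Omega$, independent of $N$, with

$$\kappa_N^\Omega(z)\le N^pH(z). \tag{15}$$

The orthonormal Legendre polynomials on $(-1,1)$ have squares at most $(1-x^2)^{-1/2}$ (Szegő, 1975, theorem 7.3.3). Taking products proves (15) for a box. If $\partial\Omega$ is smooth, there is $r_0>0$ such that each $z\in\Omega$ lies in a ball $B\subset\Omega$ of radius $r_0$ with

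$$\operatorname{dist}(z,\partial B)\ge\min\{r_0,\operatorname{dist}(z,\partial\Omega)\}.$$

Since $\kappa_N^\Omega\le\kappa_N^B$, inequality (14) proves (15) in this case too.

Take $\delta$ from lemma 5 and apply lemma 4 with $\delta/2$. Evaluation at $z$ is represented on $\Pi_N$ by a polynomial $r_z$ with $\|r_z\|^2\le C\kappa_N^\Omega(z)$. Since $q_j(z)=\langle u_j,r_z\rangle$, Bessel's inequality gives

$$\sum_{j\le k}q_j(z)^2\le CkH(z).$$

We can therefore choose a compact set $\Omega'\subset\Omega$, depending on $\varepsilon$ but not on $k$, such that

$$\sum_{j\le k}\int_{\Omega\setminus\Omega'}q_j^2\,dQ\le\frac{\varepsilon k}2\Big(\frac\delta2\Big)^2.$$

Let $\chi:\Omega\to[0,1]$ be smooth, compactly supported and equal to one on $\Omega'$. For all but at most $\varepsilon k/2$ indices $j\le k$, we have $\|(1-\chi)q_j\|\le\delta/2$, and hence $\|u_j-\chi q_j\|\le\delta$.

Cover the support of $\chi$ by finitely many cubes whose concentric doubles lie in $\Omega$. For a univariate polynomial $q$ of degree less than $N$, Legendre's differential equation gives

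$$\int_{-1}^1(1-x^2)q'(x)^2\,dx\le N^2\int_{-1}^1q(x)^2\,dx.$$

Applying this in each coordinate on the doubled cubes shows that $\|\nabla(\chi q_j)\|\le C_\varepsilon k^{1/d}$.

Lemma 5 now gives $\mathcal P(u_j)\ge c'_\varepsilon/k$ for all but at most $\varepsilon k/2$ indices $j\le k$. Discard also the indices $j<\varepsilon k/2$. The remaining ones satisfy $\mathcal P(u_j)\ge\varepsilon c'_\varepsilon/(2j)$. □

Parts (a) and (c) show that, on a variety, $u_i$ has greater potential than every $u_j$ with $j>(C/c)i$. Part (d) gives the same conclusion on a domain outside an arbitrarily small proportion of ranks $i$. Part (b) shows that, for some integer $M$ independent of $k$, the first $Mk$ components have at least the total potential of any $k$ orthonormal features, including the optimal ones of corollary 1.

**Remark 1.** The exponent in (2) reflects the prior for the scale. Suppose that $ds/s$ is replaced by $ds/s^{1+a}$ with $0<a<2$, and that $\int|\xi|^a\rho(d\xi)<\infty$. The proof of theorem 1 then gives a potential proportional to

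$$\int|\hat f(w)|^2|w|^{-p-a}\,dw.$$

Up to a constant, this is the form of the distance kernel $-|x-x'|^a$ (Székely and Rizzo, 2013). If $\gamma>p+a$, the same estimates for $J_f$ and $G_s$ prove (a), (c) and (d) with $j^{-1-a/d}$ in place of $1/j$. The rate is again the same for all such kernels.

### 5.3. The probability of a reversal

Theorem 2 concerns means. It also determines probabilities when the response is a sum of many independently placed effects. Let $m$ satisfy assumption 1(i), take $Z$ as the predictor, and put

$$Y=\sum_{l=1}^N\epsilon_l\,m(b_l+s_lU_lZ)+\epsilon.$$

The placements have distribution $\pi_T$, the $\epsilon_l$ are fair signs, and the noise $\epsilon$ has finite positive variance. All of these and $Z$ are independent. Correlations are computed given the placements and the signs. For orthonormal features $f,h$, define

$$\beta(f,h)=\lim_{T\to\infty}\lim_{N\to\infty}P\{\operatorname{Corr}^2[Y,f(Z)]<\operatorname{Corr}^2[Y,h(Z)]\}.$$

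**Theorem 3.** *Under (3), these limits exist. For the logarithmic kernel and $i<j$,*

$$\beta(v_i,v_j)=(2/\pi)\arctan[(\mu_j/\mu_i)^{1/2}].$$

*Under the conditions of theorem 2(c), there are $c,C>0$, not depending on $m$, such that*

$$c\sqrt{i/j}\le\beta(u_i,u_j)\le C\sqrt{i/j}\qquad\text{whenever }j\ge Ci.$$

*Proof.* The two covariances with $Y$ form the vector $\sum_l\epsilon_l(c_f(\theta_l),c_h(\theta_l))$. By the central limit theorem and theorem 1, a scalar multiple of it converges in the iterated limit to a centred normal vector $(V_1,V_2)$. Its variances are $x=\mathcal P(f)$ and $y=\mathcal P(h)$, and its covariance is $z=\mathcal P(f,h)$. It is nondegenerate by lemma 1.

The event $V_1^2<V_2^2$ says that $V_1-V_2$ and $V_1+V_2$ have opposite signs. Hence

$$\beta(f,h)=\frac1\pi\arccos\frac{x-y}{\{(x+y)^2-4z^2\}^{1/2}}. \tag{16}$$

For $(v_i,v_j)$ we have $z=0$, which gives the first formula.

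For $(u_i,u_j)$, theorem 2 shows that $x$ has order $1/i$ and $y$ has order $1/j$. Put $t=(ij)^{1/(2d)}$. Lemma 2(b), with $n$ chosen as in the proof of theorem 2(a), and (8) give

$$\int_{|w|\le t}\frac{|\hat u_j|^2}{|w|^p}\le\frac Cj\Big(\frac ij\Big)^{(\gamma-p)/(2d)},\qquad\int_{|w|>t}\frac{|\hat u_i|^2}{|w|^p}\le\frac Ci\Big(\frac ij\Big)^{1/2}.$$

Write $z$ by the polarised form of (5) and apply the Cauchy–Schwarz inequality on each of the two regions. It follows that $z^2\le xy/2$ when $j/i$ is large enough, and then also $y\le x/2$. For $x>y$, (16) equals

$$\frac1\pi\arctan\frac{2(xy-z^2)^{1/2}}{x-y}.$$

This has order $(y/x)^{1/2}$, and hence order $(i/j)^{1/2}$. □

In this model the arctangent formula of Ni (2011) and Jones, Artemiou and Li (2020) is exact for the logarithmic kernel. For the Gaussian kernel and fixed $i$, formula (1) would give a reversal probability smaller than every power of $1/j$. Under the conditions of theorem 2(c), the actual order is $j^{-1/2}$.

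### 5.4. Failure of exact ordering

The constants in theorem 2 depend on $Q$. The last result shows that this cannot be avoided.

**Theorem 4.** *Let the kernel satisfy assumption 2, with bandwidth equal to the mean pairwise distance. Let $t_1,\dots,t_k$ and $\varepsilon$ be positive. There is a distribution $Q$, regular on a finite union of disjoint balls, for which $\lambda_1,\dots,\lambda_k$ are simple and*

$$\Big|\frac{\mathcal P(u_j)}{\mathcal P(u_1)}-\frac{t_j}{t_1}\Big|<\varepsilon\qquad(j\le k).$$

*Proof.* Fix distinct points $x_0,\dots,x_k$. For small $\zeta>0$, give $x_a$ the mass $w_a=\zeta^a$ for $a\ge1$, and give $x_0$ the remaining mass $w_0$. As $\zeta\to0$ the bandwidth tends to zero. By the Riemann–Lebesgue lemma, the kernel matrix tends to $K(0)$ times the identity.

For a function $f$ of mean zero, put $y_a=w_a^{1/2}f(x_a)$. The constraint on the mean gives $w_0y_0^2\le k\sum_{a\ge1}\zeta^ay_a^2$. Therefore

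$$\|f\|^2=\{1+O(\zeta)\}\sum_{a\ge1}y_a^2,\qquad c\sum_{a\ge1}\zeta^ay_a^2\le\langle f,\Gamma f\rangle\le C\sum_{a\ge1}\zeta^ay_a^2,$$

with constants independent of $\zeta$.

By the min–max principle, $\lambda_j$ has order $\zeta^j$. The coordinates $y_{aj}$ of the $j$th unit eigenfunction consequently satisfy $y_{aj}^2=O(\zeta^{j-a})$ for $0\le a<j$. Every limit point of the matrix $(y_{aj})_{1\le a,j\le k}$ is orthogonal and triangular, and hence diagonal. With $t_0=1$, it follows that

$$\sum_{a=0}^kt_ay_{aj}^2\to t_j.$$

Fix $\zeta$ so small that the eigenvalues are simple and the ratios of these sums are within $\varepsilon/2$ of $t_j/t_1$.

Now spread out the atoms. Let $I$ take the value $a$ with probability $w_a$, let $\xi$ be independent of $I$ and uniform on the unit ball, and put

$$Z=x_I+\exp(-\Lambda t_I/w_I)\,\xi.$$

Regard all functions as functions of $(I,\xi)$. As $\Lambda\to\infty$, the bandwidth converges to its positive value for the atomic distribution, and the kernel converges uniformly. The first $k$ eigenvalues are therefore eventually simple. Their eigenfunctions converge in $L^2$, up to sign, to the atomic ones.

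At the same time, $-\Lambda^{-1}\log|Z-Z'|$ converges in $L^2$ to $1_{\{I=I'\}}t_I/w_I$. Hence

$$\Lambda^{-1}\mathcal P(u_j)\to\sum_{a=0}^kt_ay_{aj}^2.$$

Any sufficiently large $\Lambda$ gives the required distribution. □

Taking $t_1<\dots<t_k$ gives a predictor whose first $k$ Gaussian kernel components come in exactly the wrong order of predictive potential. By theorem 1, this happens for every relation satisfying assumption 1.

## 6. Conclusion

When the predictor is placed without regard to the response mechanism, the mean usefulness of an equivariant feature can be computed from the predictor alone. For the distributions in theorem 2, it decays harmonically along the components of every kernel satisfying assumption 2. The logarithmic kernel is exactly optimal, and each of the others loses at most a constant factor in the number of components.

The law supports both sides of the classical dispute. A single late component is much less useful on average than an early one. But the harmonic series diverges: the components with ranks between $k$ and $Mk$ have total potential $(\log M)/d+O(1)$, however large $k$ is.

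The results have limits. They concern population components, least squares regression on them, and a diffuse prior. The probability statement needs a sum of many effects. The constants in theorem 2 are not tracked in the dimension, and unbounded supports and nonalgebraic manifolds are not treated there. We also do not know whether the exceptional ranks in theorem 2(d) occur. The proof allows them only because a component might concentrate near the boundary.
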